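# Buffer Stocks in Competitive Equilibrium: Storage, Secrecy, and Minimax Regret for Markov Exchange Economy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Markov exchange economy (MEE) whose planner learns concave utilities from noisy reports and may keep up to $B$ units of each good in a warehouse. There are $N$ agents and $K$ episodes of length $H$. The environment that chooses the initial states sees the planner's books once every $D$ episodes. For a fixed number of goods, known transitions, and utility classes of polylogarithmic complexity, we prove that the minimax regret is

$$\widetilde\Theta\left(NH\sqrt K+\min\left\{N^{1/3}HK^{2/3},\ \frac{H\sqrt{NK}}{B}+\frac{N^{1/3}HK^{2/3}}{(BHD)^{1/3}}\right\}\right)$$

simultaneously in all five parameters. Any fixed positive capacity therefore gives $\sqrt K$ regret against an oblivious environment, whereas an environment that watches the stock can be held to this rate only with capacity of order $\sqrt K$. Our algorithm, `SOLM`, also handles general function approximation and unknown transitions. It does not require the optimistic market to have a competitive equilibrium.

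## 1. Introduction

A planner who runs a market for agents with unknown preferences has to experiment. Market clearing makes this expensive, because whatever one agent tries must be taken from another. Liu et al. (2022) introduced the *Markov exchange economy* to study such a planner. At each step the agents should reach a competitive equilibrium (CE), while the planner steers future contexts and endowments toward high social welfare. Their online algorithm obtains $\sqrt K$ regret by playing a CE of optimistic utility estimates. These estimates need not be concave, however, and such a CE can fail to exist (Example 2.2). Optimistic agents want to try extreme bundles, and nobody may be willing to take the other side of the trade.

The planner of an MEE is a natural counterparty, since she is present at every step. Consider a microgrid in which households trade electricity for credits. To learn a household's valuation, the operator must let it consume sometimes more and sometimes less. Without a battery, its neighbors bear these fluctuations. With one, today's experiment can be offset by tomorrow's. But if valuations tend to rise when the battery is known to be low, the operator loses money on every round trip. This leads to the following question.

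*How much storage does a planner need in order to learn competitive equilibria at the square-root rate, and does it matter who can see the stock?*

Three difficulties stand in the way of an answer. First, a small warehouse supports only small experiments, while the bundles that an optimistic agent wants may be far away. Second, experiments at different states lie in different budget hyperplanes, so they cannot simply be cancelled in pairs. Third, a lower bound must cover planners who refill the warehouse by rationing, distort prices, or profit from trading over time.

**Contributions.** We make three contributions. First, we add a warehouse and a disclosure lag to the MEE, and replace the optimistic CE by a lottery equilibrium that always exists. Second, we design `SOLM`, which tests such an equilibrium by small experiments and balances them with a hidden stationary walk (Theorem 3.4). Third, we prove a matching lower bound, already for two goods and affine utilities (Theorem 4.1). For fixed $N$ and $H$, and up to logarithms, the extreme cases are as follows.

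| | Oblivious ($D=K$) | Adaptive ($D=1$) |
|---|---|---|
| $0\le B\le1$ | $\min\{K^{2/3},\sqrt K/B\}$ | $K^{2/3}$ |
| $B\ge1$ | $\sqrt K$ | $\sqrt K+K^{2/3}/B^{1/3}$ |

For $B\ge1$, capacity and lag affect the rate only through their product. Publishing the books half as often is worth as much as doubling the warehouse.

### 1.1. Related Work

The closest work is Liu et al. (2022), whose model and suboptimality metric we use. Their protocol observes utilities exactly and their analysis presumes the optimistic CE, so our lower bound concerns a different setting from their theorem. Guo et al. (2021) introduced CE learning from noisy reports, noted that upper confidence bounds do not apply directly, and report $\widetilde{\mathcal O}(\sqrt K)$ loss for a fixed parametric economy. Our hard instances lie outside their parametrization. Neither paper considers storage.

The exponent $2/3$ at $B=0$ is the familiar one for problems in which information must be bought (Cesa-Bianchi et al., 2006; 2021). Our subject is how the regret falls from that value. Cole et al. (2010) use warehouses to absorb excess demand during price adjustment, with demand observed. Bernasconi et al. (2024) show that balancing a monetary budget over time makes adversarial bilateral trade learnable. Anunrojwong et al. (2026) study trading with storage under a known price distribution. We know of no earlier bound relating storage capacity or disclosure to the regret of learning an equilibrium.

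Several ingredients are borrowed. Lottery equilibria are the convexified equilibria of Starr (1969). Our confidence sets follow Russo & Van Roy (2013) and Ayoub et al. (2020). The idea of balancing vectors by a stationary walk comes from Liu, Sah & Sawhney (2021). Smirnov & Vershynin (2026) use a density of small Fisher information to confine a symmetric walk to a cube, and Lemma 3.3 adapts their idea to asymmetric steps. The quadratic loss in our lower bound is akin to loss-versus-rebalancing (Milionis et al., 2022). Speculative attacks on buffer stocks were studied by Salant (1983).

**Notations.** Inequalities, positive parts, and $\mathtt{Clip}$ act coordinatewise. The symbol $\lesssim$ hides a factor polynomial in the number of goods $L$ and the Lipschitz constant $\Lambda\ge1$. We set $1/0=\infty$. As usual, we assume that least-squares fits exist and that all selections are measurable.

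## 2. Preliminaries

### 2.1. Markov Exchange Economy with Storage

There are $N$ agents, $L$ goods, and $H$ steps per episode. Bundles lie in $\mathcal X=[0,1]^L$, and prices lie in the probability simplex. A state $s\in\mathcal S$ specifies a context and endowments $e^{(i)}(s)\in\mathcal X$. Agent $i$ has utility $u_h^{(i)}:\mathcal S\times\mathcal X\to[0,1]$ at step $h$. The planner takes an action $b$ from a finite set. Given the entire past, the next state has law $P_h(\cdot\mid s,b)$, so transitions do not depend on allocations.

The planner also holds a *stock* $z\in[0,B]^L$. It starts at zero and is carried across steps and episodes. At state $s$ she may deliver bundles $x^{(1)},\dots,x^{(N)}$ and move to a stock $z'\in[0,B]^L$ whenever

$$\sum_{i=1}^N x^{(i)}+z'\le\sum_{i=1}^N e^{(i)}(s)+z.\tag{1}$$

For $B=0$ this is the resource constraint of Liu et al. (2022).

### 2.2. The Goal of MEE: Joint Optimality

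Let $\mathcal X^{(i)}(s,p)=\{x\in\mathcal X:p^\top x\le p^\top e^{(i)}(s)\}$ be the budget set, and let $v_h^{(i)}(s,p)$ be the maximum of $u_h^{(i)}(s,\cdot)$ over it. For a price rule $p=\{p_h(\cdot)\}_{h\in[H]}$, define

$$W(p,s_1)=\max_\pi\ \mathbb E_\pi\Big[\sum_{h=1}^H\sum_{i=1}^N v_h^{(i)}(s_h,p_h(s_h))\ \Big|\ s_1\Big].$$

This is the welfare when the agents best-respond to the prices and the planner steers optimally. Suppose that an agents' policy $\nu$ has price rule $p$. The suboptimality $\mathrm{SubOpt}(\pi,\nu,s_1)$ of Liu et al. (2022, Eq. (11)) is $W(p,s_1)$ minus the expected welfare of $(\pi,\nu)$.

### 2.3. General Function Approximation and Lottery Equilibrium

**Assumption 2.1 (Realizability and Regularity).** The learner knows classes $\mathcal U^{(i)}$ and $\mathcal P$ that contain $u_h^{(i)}$ and $P_h$ for all $h$. Every member of $\mathcal U^{(i)}$ takes values in $[0,1]$, and is concave and $\Lambda$-Lipschitz in the bundle with respect to $\|\cdot\|_1$. Endowments are strictly positive, and $\sum_ie^{(i)}(s)\ge\mathbf 1$.

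The last condition says that the economy can supply any single bundle. Even under this assumption, the pointwise supremum of a confidence set need not admit a CE.

**Example 2.2 (No Optimistic CE).** Let $N=L=2$ and $0<\epsilon\le1/4$. Agent 2 owns $(1,1)$ and has utility $(x_1+x_2)/2$. Agent 1 owns $(\frac12,\frac12)$, and a net trade $y$ gives her utility $\frac12+\frac14((1\pm\epsilon)y_1+y_2)$, with the sign unknown. Her optimistic utility is $\frac12+\frac14(y_1+y_2+\epsilon|y_1|)$. Agent 2 demands $(1,1)$ at every price, so feasibility forces $y\le0$, and the optimistic utility is at most $\frac12$. Yet one of the trades $\pm(\frac12,-\frac12)$ is affordable and gives $\frac12+\frac\epsilon8$.

We use the following substitute, which is proved in Appendix C.

**Lemma 2.3 (Lottery Equilibrium).** *Fix a state $s$ and continuous functions $\bar u^{(i)}$ on $\mathcal X$. There are a price $p$ and finitely supported distributions $\mu^{(i)}$, with means $\bar x^{(i)}$, such that:*

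1. *Every atom of $\mu^{(i)}$ maximizes $\bar u^{(i)}$ over $\mathcal X^{(i)}(s,p)$.*
2. *$\sum_i\bar x^{(i)}\le\sum_ie^{(i)}(s)$.*
3. *At most $L$ agents have more than one atom. These* split *agents have at most $2L$ atoms in total, and none of them has her mean as an atom.*

## 3. Online Learning Algorithm

### 3.1. Setup and Learning Objective

**Online Learning Protocol.** Before episode $k$, the learner fixes a planner's policy $\pi^k$ and a price rule $p^k$, and the environment picks $s_1^k$. At step $h$, the learner sees $s_h^k$, delivers bundles $x_h^{k,(i)}$, and updates the stock subject to (1). Agent $i$ reports $u_h^{(i)}(s_h^k,x_h^{k,(i)})$ plus noise that is centered and $1$-sub-Gaussian given the past. The planner then plays $b_h^k=\pi_h^k(s_h^k)$.

**Definition 3.1 (Disclosure Lag).** Let $D\in[K]$ be known. Cut the episodes into consecutive *periods* of $D$ episodes, the last possibly shorter. An environment has lag $D$ if each $s_1^k$ is a possibly randomized function of all earlier states and of the complete history of earlier periods.

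The case $D=1$ is a fully adaptive environment. The case $D=K$ includes every sequence of initial states fixed in advance.

**Definition 3.2 (Online Regret).** We define

$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big[W(p^k,s_1^k)-\sum_{h=1}^H\sum_{i=1}^Nu_h^{(i)}(s_h^k,x_h^{k,(i)})\Big].$$

When deliveries follow a Markov policy, this is the expectation of the regret for joint optimality in Liu et al. (2022).

### 3.2. Algorithm: Storage-based Optimistic Learning for MEE

`SOLM` has three parameters: a batch length $m\le D$, a probing probability $\rho\in[0,1]$, and an amplitude $a\in(0,1]$. Each period is cut into *batches* of $m$ episodes, the last possibly shorter. There are at most $\lceil K/D\rceil\lceil D/m\rceil\le4K/m$ batches. Estimation and planning take place only at the start of a batch.

**Model Estimation Step.** For each $(h,i)$, regress the past reports on $(s_h^\tau,x_h^{\tau,(i)})$ over $\mathcal U^{(i)}$ by least squares. Let $\widehat{\mathcal U}_h^{(i)}$ contain the functions whose sum of squared differences from the fit, on these inputs, is at most $\beta$.

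Let $\mathcal Z_{\mathcal P}$ be the class of maps $(s,b,f)\mapsto\int f\,\mathrm dP(\cdot\mid s,b)$, where $P\in\mathcal P$ and $f:\mathcal S\to[0,1]$. For $h<H$, form $\widehat{\mathcal P}_h$ in the same way, by regressing $V_{h+1}^\tau(s_{h+1}^\tau)/(NH)$ on $(s_h^\tau,b_h^\tau,V_{h+1}^\tau/(NH))$ over $\mathcal Z_{\mathcal P}$. Here $V^\tau$ is the value estimate used in episode $\tau$. Set $\widehat{\mathcal P}_H=\mathcal P$.

**Optimistic Planning Step.** Let $\bar u_h^{(i)}$ be the pointwise supremum of $\widehat{\mathcal U}_h^{(i)}$, which is $\Lambda$-Lipschitz in the bundle. At each $(h,s)$, Lemma 2.3 gives the price $p_h(s)$, lotteries $\mu_h^{(i)}(s)$, and means $\bar x_h^{(i)}(s)$. Let $\bar v_h^{(i)}(s)$ be the maximum of $\bar u_h^{(i)}(s,\cdot)$ over the budget set. Put $V_{H+1}=0$ and

$$V_h(s)=\sum_i\bar v_h^{(i)}(s)+\max_b\sup_{P\in\widehat{\mathcal P}_h}\int V_{h+1}\,\mathrm dP(\cdot\mid s,b).\tag{2}$$

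Let $\pi_h(s)$ be a maximizing action. Note that $0\le V_h\le NH$.

**Balanced Probing Step.** Let $R=2\pi\sqrt L$. Define the density $\varphi(\zeta)=\prod_{j=1}^L\frac2R\sin^2(\pi\zeta_j/R)$ on $[0,R]^L$, extended by zero. The region $\Omega=\{(\zeta,\eta):0<\eta<\varphi(\zeta)\}$ has volume one.

**Lemma 3.3 (Balancing Map).** *For every nonzero $g\in[-1,1]^L$ and $\lambda\in(0,1)$, there are $\theta\ge1/2$ and a volume-preserving map $T_{g,\lambda}:\Omega\to\Omega$ with the following property. It adds $(1-\lambda)g$, $-\lambda g$, or $0$ to $\zeta$, on sets of volume $\lambda\theta$, $(1-\lambda)\theta$, and $1-\theta$ respectively.*

The learner keeps a hidden point of $\Omega$, and its moves determine the experiments. The net withdrawal during a batch is then bounded, however many experiments the batch contains.

**Algorithm 1** (`SOLM`). For each batch:

1. Perform model estimation and optimistic planning.
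2. Declare the batch *probing* with probability $\rho$. Independently draw $(\zeta,\eta)$ uniformly from $\Omega$, and draw a uniform label in $[3L]$ for each step of the batch.
3. At each step, set $\tilde x^{(i)}=\bar x^{(i)}$ for all $i$, set $\delta=0$, and do the following.
   - **Select.** List the pairs $(i,y)$ with $i$ split and $y\in\operatorname{supp}\mu^{(i)}\cup\{\bar x^{(i)}\}$. There are at most $3L$. In a probing batch, select the pair indexed by the current label, if there is one, and call its agent *probed*.
   - **Move.** If the selected $y$ is an atom, let $\lambda=\mu^{(i)}(y)$ and $y'=(\bar x^{(i)}-\lambda y)/(1-\lambda)$. Apply $T_{y-y',\lambda}$ to $(\zeta,\eta)$, set $\delta=a(\zeta_{\rm new}-\zeta_{\rm old})$, and add $\delta$ to $\tilde x^{(i)}$.
   - **Deliver.** Set $z'=\mathtt{Clip}_{[0,B]}(z-\delta)$. Reduce the bundles of the unprobed agents by the least total amount needed for (1), and deliver the resulting bundles $x^{(i)}$.

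Write $y_a=\bar x^{(i)}+a(y-\bar x^{(i)})$. After a move, $\tilde x^{(i)}$ is $y_a$, $y'_a$, or $\bar x^{(i)}$, and each of these lies in the budget set.

Call $r=(\delta-z)^+$ the *shortfall*. By Lemma 2.3, the total reduction is at most $(\delta+z'-z)^+\le r$. The reduction is always possible: if $r_j>0$ then $z'_j=0$, and the supply of good $j$ covers the probed agent's bundle.

### 3.3. Main Theoretical Results for Online Learning

For a function class, a point $X$ is *$\varepsilon$-independent* of a list of points if some $f,f'$ in the class satisfy $|f(X)-f'(X)|>\varepsilon$ while $\sum(f-f')^2\le\varepsilon^2$ on the list. The *eluder dimension* at scale $1/K$ is the greatest length of a sequence in which, for some $\varepsilon\ge1/K$, every point is $\varepsilon$-independent of its predecessors.

Let $d\ge1$ bound the eluder dimensions of all $\mathcal U^{(i)}$ and of $\mathcal Z_{\mathcal P}$. Let $\mathcal N$ bound their $1/K$-covering numbers in the supremum norm. Set $\beta=C\log(2\mathcal NNHK)$ for a large absolute constant $C$, and define

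$$\mathrm{Cost}(Q)=\min\left\{Q^{1/3}HK^{2/3},\ \frac{H\sqrt{QK}}B+\frac{Q^{1/3}HK^{2/3}}{(BHD)^{1/3}}\right\}.$$

**Theorem 3.4 (Regret of Algorithm 1).** *Let Assumption 2.1 hold, and let $B\ge0$ and $D\in[K]$. With the parameters given in Appendix A.3, `SOLM` delivers only affordable bundles. Against every environment with lag $D$,*

$$\mathrm{Regret}(K)\lesssim NH\sqrt{d\beta K}+\mathrm{Cost}(Nd\beta)+\mathbf 1\{|\mathcal P|>1\}\,NH^2\sqrt{d\beta K}.$$

*The same bound holds for $\mathbb E\sum_k\mathrm{SubOpt}(\pi^k,\nu^k,s_1^k)$, where $\nu^k$ is the Markov policy with allocations $\bar x^k$ and prices $p^k$.*

The policies $\nu^k$ are feasible without storage. Hence the learner finds approximate equilibria of the original economy, and uses the warehouse only for experiments. For $B\ge1$ and $D=K$, the theorem recovers the rate $\widetilde{\mathcal O}(\sqrt{dH^4N^2K})$ of Liu et al. (2022), with noisy reports and without an optimistic CE.

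## 4. Minimax Lower Bound

### 4.1. Setup and Hard Instances

Let $L=2$, $N\ge2$, and $0<\epsilon\le1/4$. A state is a pair $(c,A)$, where $c\in[0,1/4]$ and $A\subseteq[N]$ is the set of *active* agents. An active agent owns $(\frac12,\frac12)$. With $y=x-(\frac12,\frac12)$, her utility is

$$u_h^{(i)}(s,x)=\tfrac12+\tfrac14\big[(1+c+\sigma_{h,i}\epsilon)y_1+y_2\big].$$

Every other agent owns $(1,1)$ and has utility $(x_1+x_2)/2$. Reports carry independent standard Gaussian noise. The planner has a single action. A transition preserves $c$, and it replaces $A$ by $\emptyset$ with probability $q$ and otherwise preserves $A$.

Only the signs $\sigma_{h,i}\in\{\pm1\}$ are unknown. Assumption 2.1 holds with $|\mathcal U^{(i)}|=2$ and $|\mathcal P|=1$, so $d=1$ and $\mathcal N\le2$.

Let $i_k\in[N]$ satisfy $i_k\equiv k\pmod N$. We use three environments.

- **Environment I.** We take $q=0$ and $s_1^k=(0,[N])$.
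- **Environment II.** We take $q=0$ and $s_1^k=(0,\{i_k\})$.
- **Environment III** (for $B>0$). We take $q=1/(2HD)$. Throughout a period, $c=\frac14(1-Z/B)$, where $Z$ is the stock of good 1 when the period starts. The first episode of a period starts with $A=\{i_k\}$. A later episode starts with $A=\emptyset$ if $s_H^{k-1}$ has no active agent. Otherwise it starts with $A=\emptyset$ with probability $q$, and with $A=\{i_k\}$ with probability $1-q$.

All three have lag $D$. In Environment III, good 1 is dear when its stock was last seen to be low. Activity also stops at an unpredictable time, so the learner cannot plan to undo her experiments just before disclosure.

### 4.2. Main Theoretical Results for Minimax Regret

**Theorem 4.1 (Lower Bound).** *There is an absolute constant $c_0>0$ with the following property. For all $N\ge2$, $H,K\ge1$, $B\ge0$, and $D\in[K]$, one can choose $\epsilon$ and one of the three environments so that every learner has, for some signs $\sigma$,*

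$$\mathrm{Regret}(K)\ge c_0\big(NH\sqrt K+\mathrm{Cost}(N)\big).$$

*This holds even if the learner knows the environment's rule and may deliver unaffordable bundles.*

Combining Theorems 3.4 and 4.1 gives the answer to our question.

**Corollary 4.2 (Storage and Secrecy).** *Fix $L\ge2$ and $\Lambda$, and let $N\ge2$. Consider economies with at most $L$ goods that satisfy Assumption 2.1, have known transitions, and have $d$ and $\log\mathcal N$ polylogarithmic in $NHK$. Their minimax regret is $\widetilde\Theta(NH\sqrt K+\mathrm{Cost}(N))$.*

In particular, let $K$ be much larger than $N^4$. Up to logarithmic factors, the rate $NH\sqrt K$ is then attainable if and only if

$$B\gtrsim N^{-1/2}\qquad\text{and}\qquad BHD\gtrsim\sqrt K/N^2.$$

## 5. Discussions and Conclusions

A warehouse limits learning in two ways. It caps the size of an experiment, which produces the term $H\sqrt{NK}/B$. It also exposes the planner to losses when the environment reacts to her stock, which produces the term in $BHD$. Theorems 3.4 and 4.1 show that these two effects account for the whole minimax cost of limited storage.

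We do not claim optimal dependence on $L$, $d$, or $\beta$. With unknown transitions, our bounds also differ by a factor of $H$ in the term $NH\sqrt K$. Finally, our results are statistical, and we have not addressed the computation of lottery equilibria.

## References

Anunrojwong, J., Kumar, A., and Kumar, R. Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage. arXiv:2610.07285, 2026.

Ayoub, A., Jia, Z., Szepesvári, C., Wang, M., and Yang, L. Model-based reinforcement learning with value-targeted regression. In *ICML*, 2020.

Bernasconi, M., Castiglioni, M., Celli, A., and Fusco, F. No-regret learning in bilateral trade via global budget balance. In *STOC*, 2024.

Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 31(3), 2006.

Cesa-Bianchi, N., Cesari, T., Colomboni, R., Fusco, F., and Leonardi, S. A regret analysis of bilateral trade. arXiv:2102.08754, 2021.

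Cole, R., Fleischer, L., and Rastogi, A. Discrete price updates yield fast convergence in ongoing markets with finite warehouses. arXiv:1012.2124, 2010.

Debreu, G. Market equilibrium. *Proceedings of the National Academy of Sciences*, 42(11), 1956.

Guo, W., Kandasamy, K., Gonzalez, J. E., Jordan, M. I., and Stoica, I. Learning competitive equilibria in exchange economies with bandit feedback. arXiv:2106.06616, 2021.

Liu, Y. P., Sah, A., and Sawhney, M. A Gaussian fixed point random walk. arXiv:2104.07009, 2021.

Liu, Z., Lu, M., Wang, Z., Jordan, M. I., and Yang, Z. Welfare maximization in competitive equilibrium: Reinforcement learning for Markov exchange economy. In *ICML*, 2022.

Milionis, J., Moallemi, C. C., Roughgarden, T., and Zhang, A. L. Automated market making and loss-versus-rebalancing. arXiv:2208.06046, 2022.

Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. In *NIPS*, 2013.

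Salant, S. W. The vulnerability of price stabilization schemes to speculative attack. *Journal of Political Economy*, 91(1), 1983.

Smirnov, G. and Vershynin, R. Discrepancy and Fisher information. arXiv:2605.13107, 2026.

Starr, R. M. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1), 1969.

## A. Proofs for Online Learning Algorithm: Section 3

For a given batch, let $\mathcal F$ be the history before it, including the environment's private randomness. Let $\mathcal G$ be generated by $\mathcal F$ and all states of the batch.

**Lemma A.1 (Stationarity).** *The draws in Line 2 are independent of $\mathcal G$. Conditionally on $\mathcal G$, the probing coin, and all labels, the hidden point is uniform on $\Omega$ at every time in the batch.*

*Proof.* The planner's policy in the batch is $\mathcal F$-measurable, and transitions ignore allocations. The batch lies within one period, so its initial states depend only on $\mathcal F$ and on earlier states. Hence the law of its states, given $\mathcal F$ and the draws, does not depend on the draws. This proves the first claim. Once $\mathcal G$, the coin, and the labels are fixed, so is the sequence of maps applied to the hidden point. Each of them preserves the uniform law. □

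Let $E_k$ be the event that all confidence sets used in episode $k$ contain the true model. It is $\mathcal F$-measurable. Lemma C.1 and a union bound give $\mathbb P(E_k^c)\le1/K$.

The *width* of a set of functions at an input is their supremum minus their infimum there. Let $w_h^{k,(i)}$ be the width of the utility confidence set at $(s_h^k,x_h^{k,(i)})$. Let $w_h^{k,P}$ be the width of the transition confidence set at $(s_h^k,b_h^k,V^k_{h+1}/(NH))$. Let $I_h^{k,(i)}$ indicate that agent $i$ is probed.

### A.1. One-Step Equilibrium Loss

The first lemma shows that small experiments can refute optimism about distant bundles.

**Lemma A.2 (Local Certificate).** *Let $\mathcal V$ be a set of concave functions from $\mathcal X$ to $[0,1]$, with supremum $\bar u$ and width $w$. Let $\mu$ be finitely supported with mean $\bar x$, and suppose that $\bar u=\bar v$ on its support. Put $y_a=\bar x+a(y-\bar x)$. Then every $u\in\mathcal V$ satisfies*

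$$\bar v-\mathbb E_{y\sim\mu}u(y_a)\le\frac1a\big(w(\bar x)+\mathbb E_{y\sim\mu}w(y_a)\big).$$

*Proof.* For $f\in\mathcal V$ and an atom $y$, concavity gives

$$af(y)\le f(y_a)-(1-a)f(\bar x)\le u(y_a)-(1-a)u(\bar x)+w(y_a)+w(\bar x).$$

Take the supremum over $f$, so that the left side becomes $a\bar v$. Then average over $y\sim\mu$ and use Jensen's inequality $u(\bar x)\ge\mathbb E_\mu u(y_a)$. □

**Lemma A.3 (One-Step Loss).** *Let $\rho>0$. Fix $(k,h)$, and suppress these indices and the state. On $E_k$,*

$$\mathbb E\Big[\sum_i\big(\bar v^{(i)}-u^{(i)}(x^{(i)})\big)\,\Big|\,\mathcal G\Big]\le\mathbb E\Big[\sum_iw^{(i)}+\frac{6L}{a\rho}\sum_iI^{(i)}w^{(i)}+2\Lambda\|r\|_1\,\Big|\,\mathcal G\Big].$$

*The same holds with $\bar x^{(i)}$ in place of $x^{(i)}$ on the left.*

*Proof.* Fix an agent, drop her index, and write $w(\cdot)$ for her width as a function of the bundle. If she is not split, then $\tilde x=\bar x$ and $\bar v=\bar u(\bar x)$. The Lipschitz property gives

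$$\bar v-u(x)\le w(x)+\Lambda\|\tilde x-x\|_1,\qquad\bar v-u(\bar x)\le w(x)+2\Lambda\|\tilde x-x\|_1.$$

Now suppose that she is split. Given that her atom $y$ is selected, Lemmas 3.3 and A.1 show that $\tilde x$ equals $y_a$, $y'_a$, or $\bar x$ with probabilities $\lambda\theta$, $(1-\lambda)\theta$, and $1-\theta$. If none of her atoms is selected, then $\tilde x=\bar x$.

The point $y'$ is the conditional mean of her other atoms. By Jensen's inequality, both $\lambda u(y_a)+(1-\lambda)u(y'_a)$ and $u(\bar x)$ are at least $\mathbb E_\mu u(y_a)$. Lemma A.2 therefore gives

$$\max\big\{\mathbb E[\bar v-u(\tilde x)\mid\mathcal G],\ \bar v-u(\bar x)\big\}\le\frac1a\big(w(\bar x)+\mathbb E_\mu w(y_a)\big).$$

Each pair is selected with probability $\rho/(3L)$, a probed agent receives exactly $\tilde x$, and $\theta\ge1/2$. Hence

$$\mathbb E[I\,w(x)\mid\mathcal G]\ge\frac\rho{3L}\Big(w(\bar x)+\frac12\mathbb E_\mu w(y_a)\Big).$$

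Combine the last two displays with $u(\tilde x)-u(x)\le\Lambda\|\tilde x-x\|_1$. Then sum over all agents, using $\sum_i\|\tilde x^{(i)}-x^{(i)}\|_1\le\|r\|_1$. □

### A.2. Shortfall of the Warehouse

**Lemma A.4 (Shortfall).** *We always have $\mathbb E\sum_{k,h}\|r_h^k\|_1\le L\rho HK$. If $B\ge4aR$, then also*

$$\mathbb E\sum_{k,h}\|r_h^k\|_1\lesssim\sqrt K+\frac{a^2\rho K}{mB}.$$

*Proof.* The first claim holds because $r\le\mathbf 1$, and $r=0$ outside probing batches.

For the second, fix one good and put $\kappa=aR$ and $n=4\rho K/m$. In a batch, the sum of $\delta$ over any interval of steps is $a$ times the difference of two points of $[0,R]$. It therefore lies in $[-\kappa,\kappa]$. Let $S=-\sum\delta$ over the whole batch. Lemma A.1 gives $\mathbb E[S\mid\mathcal F]=0$, and $\mathbb E[S^2\mid\mathcal F]\le\rho\kappa^2$.

Once the stock is at $0$, it stays at most $\kappa$ for the rest of the batch, since it equals the net inflow since its last visit to $0$. Symmetrically, once it is at $B$, it stays at least $B-\kappa$. Thus a batch cannot clip at both ends. Let $z$ and $z'$ be its initial and final stocks, and let $r_{\rm tot}$ be its total shortfall. One of three cases occurs:

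- There is no clipping. Then $z'=z+S$ and $r_{\rm tot}=0$.
- There is clipping at $B$. Then $z'\ge B-\kappa$ and $r_{\rm tot}=0$.
- There is clipping at $0$. Then $z'=z+S+r_{\rm tot}\le\kappa$.

Let $G=\min\{B/2,\,2\kappa\sqrt{n+1}\}$, so that $2\kappa\le G\le B-\kappa$. Define $\Psi(t)=((G-t)^+)^2$ on $\mathbb R$. In every case,

$$\Psi(z')+Gr_{\rm tot}\le\Psi(z+S).$$

In the first case this is an equality, and in the second $\Psi(z')=0$. In the third it follows from convexity and $-\Psi'(z')=2(G-z')\ge G$.

Since $\Psi(z+S)\le\Psi(z)+\Psi'(z)S+S^2$, taking expectations and summing over batches gives $G\,\mathbb E\sum r_{\rm tot}\le G^2+n\kappa^2$. Therefore

$$\mathbb E\sum r_{\rm tot}\le3\kappa\sqrt{n+1}+2n\kappa^2/B.$$

Summing over the goods finishes the proof. □

### A.3. Proof for Theorem 3.4

Affordability was shown after Algorithm 1, since reducing an affordable bundle keeps it affordable.

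**Regret Decomposition.** On $E_k$, we have $\bar v_h^{(i)}(s)\ge v_h^{(i)}(s,p_h(s))$ at every state. Backward induction in (2) then gives $V_1^k\ge W(p^k,\cdot)$. Also on $E_k$,

$$V_h^k(s_h^k)\le\sum_i\bar v_h^{k,(i)}(s_h^k)+\int V_{h+1}^k\,\mathrm dP_h(\cdot\mid s_h^k,b_h^k)+NHw_h^{k,P}.$$

Take expectations on $E_k$, telescope over $h$, and apply Lemma A.3. The events $E_k^c$ contribute at most $NH$ in total. For $\rho>0$ we obtain

$$\mathrm{Regret}(K)\le NH+\mathbb E\sum_{k,h}\Big[NHw_h^{k,P}+\sum_iw_h^{k,(i)}+\frac{6L}{a\rho}\sum_iI_h^{k,(i)}w_h^{k,(i)}+2\Lambda\|r_h^k\|_1\Big].\tag{3}$$

By the last sentence of Lemma A.3, the same expression bounds $\mathbb E\sum_k\mathrm{SubOpt}(\pi^k,\nu^k,s_1^k)$.

**Sums of Widths.** Put $Q=Nd\beta$. We may assume $d\le K$, since otherwise the trivial bound $NHK$ suffices. Every choice below has $m=1$ or $m\le\sqrt{K/Q}$, and hence $dm\le\sqrt{d\beta K}$.

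Two members of a confidence set have squared distance at most $4\beta$ on the inputs of earlier batches. Lemma C.2 therefore bounds the term $NH$ and the first two sums in (3) by a constant times

$$\mathrm{Base}=\big(1+H\,\mathbf 1\{|\mathcal P|>1\}\big)NH\sqrt{d\beta K}.$$

Next apply Lemma C.2 to the subsequence of the $n_{h,i}$ episodes in which agent $i$ is probed at step $h$. At most one agent is probed per step, so $\mathbb E\sum_in_{h,i}\le\rho K$ and $\mathbb E\sum_i\sqrt{n_{h,i}}\le\sqrt{N\rho K}$. This yields

$$\mathrm{Regret}(K)\lesssim\mathrm{Base}+\frac Ha\Big(\sqrt{\frac{QK}\rho}+\frac{Qm}\rho\Big)+\mathbb E\sum_{k,h}\|r_h^k\|_1.\tag{4}$$

If $\rho\ge Qm^2/K$, the second term in the parentheses is at most the first.

**Choice of Parameters.** If $K<Q$, take $m=a=1$ and $\rho=0$. There is no shortfall, and the split agents lose at most $L$ per step. The probing term in (3) is thus replaced by $LHK\le LH\sqrt{QK}\lesssim\mathrm{Base}$.

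If $K\ge Q$, use the choice below that corresponds to the smaller branch of $\mathrm{Cost}(Q)$.

*First branch.* Take $m=a=1$ and $\rho=(Q/K)^{1/3}\ge Q/K$. By (4) and the first part of Lemma A.4, the regret is $\lesssim\mathrm{Base}+Q^{1/3}HK^{2/3}$.

*Second branch.* Here $B>0$. Take

$$a=\min\Big\{1,\frac B{4R}\Big\},\quad m=\min\big\{D,\lfloor\sqrt{K/Q}\rfloor\big\},\quad\rho=\min\Big\{1,\frac{(BHm)^{2/3}}{a^2}\Big(\frac QK\Big)^{1/3}\Big\}.$$

Since $BH\ge a^3$ and $Qm^2\le K$, we have $\rho\ge Qm^2/K$. Put $U=Q^{1/3}HK^{2/3}(BHm)^{-1/3}$. Substitution gives

$$\frac Ha\sqrt{\frac{QK}\rho}\le\frac Ha\sqrt{QK}+U,\qquad\frac{a^2\rho K}{mB}\le U.$$

By (4), Lemma A.4, and $1/a\le1+4R/B$, the regret is $\lesssim\mathrm{Base}+H\sqrt{QK}/B+U$. If $m=D$, this is the required bound. Otherwise $m\ge\frac12\sqrt{K/Q}$, so $U\le2H\sqrt{QK}(1+1/B)$, which the other two terms absorb. □

## B. Proofs for Minimax Lower Bound: Section 4

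Fix a learner and draw the signs $\sigma$ uniformly. All expectations, including the regret, now average over $\sigma$. It suffices to bound this average from below.

Index the $HK$ steps by $t$. Let $A_t$ be the active set, $y_t^{(i)}$ the net trade of an active agent, and $\Delta_t\in\mathbb R^2$ the change in stock. Define

$$\xi_t=\Big|\Delta_{t,1}+\sum_{i\in A_t}y_{t,1}^{(i)}\Big|,\qquad\Gamma=\mathbb E\sum_t\Big(c_t\Delta_{t,1}+\frac34\xi_t\Big),\qquad J=\mathbb E\sum_t\sum_{i\in A_t}\big(y_{t,1}^{(i)}\big)^2.$$

Here $\xi_t$ is the trade in good 1 that the warehouse does not absorb. The quantity $J$ measures the information gathered, and $\Gamma$ is the price paid for it.

### B.1. Regret Decomposition

**Lemma B.1.** *If each agent is active in at most $n$ episodes, then*

$$4\,\mathrm{Regret}(K)\ge\frac\epsilon5\,\mathbb E\sum_t|A_t|-\frac{\epsilon^2n}4\sqrt{NHJ}+\Gamma.$$

*Proof.* The planner has one action, so the regret equals $\mathbb E\sum_t\ell_t$, where $\ell_t=\sum_i(v^{(i)}-u^{(i)}(x^{(i)}))$ at step $t$. Fix a step and drop its index.

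Choose $\chi\in\{\pm1\}$, as a function of the price and of $c$, so that the net trade $\frac25\chi(1,-1-c)$ is affordable. This trade lies in $[-\frac12,\frac12]^2$. An active agent may take it or keep her endowment. Thus

$$4\big(v^{(i)}-\tfrac12\big)\ge\max\big\{0,\tfrac25\chi\sigma_{h,i}\epsilon\big\}=\tfrac\epsilon5(1+\chi\sigma_{h,i}).$$

Put $\psi^{(i)}=\chi/5-y_1^{(i)}\in[-1,1]$ and $Y=\sum_{i\in A}y^{(i)}$. Let $g\ge0$ be the total amount taken from the inactive agents, whose combined loss is $(g_1+g_2)/2$. Then

$$4\ell\ge\epsilon\sum_{i\in A}\Big(\frac15+\sigma_{h,i}\psi^{(i)}\Big)+\big[2g_1+2g_2-(1+c)Y_1-Y_2\big].$$

By (1), the discarded amount $o=g-Y-\Delta$ is nonnegative. The bracket equals

$$(1+c)\Delta_1+\Delta_2+(1-c)g_1+(1+c)o_1+g_2+o_2.$$

Since $\xi=|g_1-o_1|$, this is at least $\Delta_1+\Delta_2+c\Delta_1+\frac34\xi$. Moreover $\sum_t\Delta_t\ge0$, because the stock starts at zero.

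Let $F_{h,i}$ be the sum of $\psi^{(i)}$ at step $h$ over the episodes in which $i$ is active at that step. We have shown that

$$4\,\mathrm{Regret}(K)\ge\frac\epsilon5\mathbb E\sum_t|A_t|+\epsilon\sum_{h,i}\mathbb E[\sigma_{h,i}F_{h,i}]+\Gamma.$$

The variable $F_{h,i}$ is a function of the observed history, and $|F_{h,i}|\le n$. Let $\mathbb P_\sigma$ be the law of that history, and let $\sigma'$ be $\sigma$ with entry $(h,i)$ flipped. Then

$$\mathbb E[\sigma_{h,i}F_{h,i}]\ge-n\,\mathbb E\,\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'}).$$

The flip affects only the reports of agent $i$ at step $h$ while she is active, and it shifts their means by $\epsilon|y_1^{(i)}|/2$. The chain rule gives $\mathbb E\,\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})=\epsilon^2J_{h,i}/8$, where $J_{h,i}$ is the part of $J$ due to $(h,i)$. By the inequalities of Pinsker and Jensen, $\mathbb E[\sigma_{h,i}F_{h,i}]\ge-n\epsilon\sqrt{J_{h,i}}/4$. Finally, $\sum_{h,i}\sqrt{J_{h,i}}\le\sqrt{NHJ}$. □

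### B.2. The Price of Information

**Lemma B.2.** *In all three environments, $\Gamma\ge0$. In Environment II, $J\le B^2HK+\frac43\Gamma$. In Environment III, $J\le128(1+BHD)\Gamma$.*

*Proof.* In Environments I and II we have $c_t=0$, so $\Gamma=\frac34\mathbb E\sum_t\xi_t\ge0$.

Suppose that exactly one agent is active at a step. Then $|y_1|\le|\Delta_1|+\xi$ and $|y_1|\le\frac12$. Hence $y_1^2\le|y_1||\Delta_1|+\xi/2\le(y_1^2+\Delta_1^2+\xi)/2$, which gives

$$y_1^2\le\Delta_1^2+\xi.\tag{5}$$

Since $|\Delta_1|\le B$, this proves the claim for Environment II.

In Environment III, put $M=HD$. Consider a period with $M'\le M$ steps, and let $Z_0,\dots,Z_{M'}$ be the successive stocks of good 1. Define $\Phi(Z)=\frac14(Z-Z^2/(2B))$. In this period $c=\Phi'(Z_0)$, so

$$\sum_tc\,\Delta_{t,1}=\Phi(Z_{M'})-\Phi(Z_0)+\frac{(Z_{M'}-Z_0)^2}{8B}.$$

We have $\Phi\ge0=\Phi(0)$ on $[0,B]$. Summing over periods therefore gives

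$$\Gamma\ge\mathbb E\Big[\frac1{8B}\sum_{\rm periods}(Z_{M'}-Z_0)^2+\frac34\sum_t\xi_t\Big]\ge0.\tag{6}$$

Return to a single period, and let $\tau\in[M']$ be its last step with an active agent. On $\{\tau\ge t\}$, and given the history through the choice of $Z_t$, the event $\tau=t$ has probability at least $q$. Consequently

$$\mathbb E(Z_\tau-Z_0)^2\ge q\,\mathbb E\sum_{t\le\tau}(Z_t-Z_0)^2\ge\frac q4\,\mathbb E\sum_{t\le\tau}\Delta_{t,1}^2.$$

The second inequality uses $\Delta_{t,1}^2\le2(Z_t-Z_0)^2+2(Z_{t-1}-Z_0)^2$.

For $t>\tau$ nobody is active, so $|\Delta_{t,1}|=\xi_t$. Since $|Z_{M'}-Z_\tau|\le B$,

$$(Z_\tau-Z_0)^2\le2(Z_{M'}-Z_0)^2+2B\sum_{t>\tau}\xi_t.$$

By (5) and $4/q=8M$, the contribution of this period to $J$ is at most

$$\mathbb E\Big[16M(Z_{M'}-Z_0)^2+16MB\sum_{t>\tau}\xi_t+\sum_{t\le\tau}\xi_t\Big].$$

Summing over periods and comparing with (6) gives $J\le128(1+BM)\Gamma$. □

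### B.3. Proof for Theorem 4.1

**Environment I.** Here $\sum_t|A_t|=NHK$, $n=K$, and $J\le NHK/4$. With $\epsilon=1/(4\sqrt K)$, Lemma B.1 gives

$$4\,\mathrm{Regret}(K)\ge\Big(\frac1{20}-\frac1{128}\Big)NH\sqrt K.\tag{7}$$

Put $X=N^{1/3}HK^{2/3}$. If $K<N$, then $\mathrm{Cost}(N)\le X\le NH\sqrt K$, and (7) suffices. Assume from now on that $K\ge N$.

**Environments II and III.** We may take $n=2K/N$. Each step has an active agent with probability at least $(1-q)^{HD}\ge\frac12$. Suppose that $J\le J_0+\gamma\Gamma$. Use Lemma B.1 together with $\sqrt J\le\sqrt{J_0}+\sqrt{\gamma\Gamma}$ and $\alpha\sqrt\Gamma-\Gamma\le\alpha^2/4$. This gives

$$4\,\mathrm{Regret}(K)\ge\epsilon HK\left[\frac1{10}-\frac\epsilon2\sqrt{\frac{J_0}{NH}}-\frac{\epsilon^3K\gamma}{16N}\right].\tag{8}$$

In Environment II, Lemma B.2 gives $J_0=B^2HK$ and $\gamma=4/3$. Choose $\epsilon=\frac1{20}\min\{(N/K)^{1/3},\sqrt{N/K}/B\}$. The bracket in (8) is at least $1/20$, so

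$$\mathrm{Regret}(K)\ge\frac1{1600}\min\Big\{X,\frac{H\sqrt{NK}}B\Big\}.\tag{9}$$

Together with (7), this settles the case $B=0$.

In Environment III, Lemma B.2 gives $J_0=0$ and $\gamma=128(1+BHD)$. Choose $\epsilon=\frac1{20}\big(N/(K(1+BHD))\big)^{1/3}$. The bracket is again at least $1/20$, so

$$\mathrm{Regret}(K)\ge\frac{X}{1600\,(1+BHD)^{1/3}}.\tag{10}$$

Finally,

$$\mathrm{Cost}(N)\le\min\Big\{X,\frac{H\sqrt{NK}}B\Big\}+\frac{2X}{(1+BHD)^{1/3}}.$$

The environment with the largest of the bounds (7), (9), and (10) proves the theorem. □

## C. Proofs of Auxiliary Lemmas

### C.1. Proof for Lemma 2.3

Endowments are positive, so the budget sets vary continuously with $p$. By Berge's maximum theorem, the set $\mathcal D_i(p)$ of maximizers of $\bar u^{(i)}$ is nonempty, compact, and upper hemicontinuous in $p$.

The correspondence $p\mapsto\sum_i\operatorname{conv}\mathcal D_i(p)-\sum_ie^{(i)}$ is therefore upper hemicontinuous on the simplex, with nonempty compact convex values. Each of its values $x$ satisfies $p^\top x\le0$. The Gale–Nikaido–Debreu lemma (Debreu, 1956) states that any such correspondence has a value $x\le0$ at some price. This gives the first two properties.

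Among all finitely supported lotteries on the sets $\mathcal D_i(p)$ with this total mean, choose a tuple with the fewest atoms. The weights satisfy $N+L$ linear equations. If there were more than $N+L$ atoms, we could move the weights along a kernel vector until one of them vanished. So there are at most $N+L$ atoms.

If $n$ agents are split, they hold at least $2n$ and at most $n+L$ atoms. Hence $n\le L$, and they hold at most $2L$ atoms. If a split agent's mean were an atom, replacing her lottery by that point would contradict minimality. □

### C.2. Proof for Lemma 3.3

The density $\varphi$ is log-concave, so each set $\{\varphi>\eta\}$ with $\eta>0$ is bounded, open, and convex. A line parallel to $(g,0)$ that meets $\Omega$ therefore meets it in a segment $\{(\zeta_0+tg,\eta):0<t<l\}$.

For each integer $j\ge0$ with $j+1<l$, rotate the interval $(j,j+1]$ by

$$t\mapsto\begin{cases}t+1-\lambda,&j<t\le j+\lambda,\\ t-\lambda,&j+\lambda<t\le j+1.\end{cases}$$

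Leave the rest of the segment fixed. By Fubini's theorem the resulting map preserves volume, and its two moves occur on sets whose volumes have ratio $\lambda:(1-\lambda)$.

Every fixed point $(\zeta,\eta)$ satisfies $(\zeta+g,\eta)\notin\Omega$. Since $\varphi$ is a continuously differentiable density, the fixed points have volume

$$1-\theta\le\int\big(\varphi(\zeta)-\varphi(\zeta+g)\big)^+\mathrm d\zeta=\frac12\int|\varphi(\zeta)-\varphi(\zeta+g)|\,\mathrm d\zeta\le\frac12\int|g^\top\nabla\varphi|.$$

Under $\varphi$, the coordinates $\frac{2\pi}R\cot(\pi\zeta_j/R)$ of $\nabla\log\varphi$ are independent and centered, with variance $4\pi^2/R^2$. By the Cauchy–Schwarz inequality, $1-\theta\le\pi\|g\|_2/R\le\frac12$. □

### C.3. Confidence Sets with Batched Updates

**Lemma C.1** (Russo & Van Roy, 2013; see also Liu et al., 2022, Lemma F.3)**.** *Let $f^\star$ belong to a $[0,1]$-valued class whose $1/K$-covering number is at most $\mathcal N$. Suppose that $X_t$ is predictable and that $Y_t-f^\star(X_t)$ is adapted, conditionally centered, and conditionally $1$-sub-Gaussian. Let $\hat f_t$ be the least-squares fit to the first $t$ pairs. With probability at least $1-\alpha$, for all $t\le K$,*

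$$\sum_{\tau\le t}\big(\hat f_t(X_\tau)-f^\star(X_\tau)\big)^2\le C_0\log(2\mathcal NK/\alpha),$$

*where $C_0$ is an absolute constant.*

The last lemma adapts the counting argument of the same authors to batches.

**Lemma C.2 (Sum of Widths).** *Consider a $[0,1]$-valued class with eluder dimension at most $d$ at scale $1/K$. Let $X_1,\dots,X_n$, with $n\le K$, be grouped into consecutive batches of size at most $m$. Let $w_t$ be the supremum of $|f(X_t)-f'(X_t)|$ over pairs with $\sum(f-f')^2\le4\beta$ on the inputs of earlier batches. Then*

$$\sum_{t=1}^nw_t\le1+dm+4\sqrt{d\beta n}.$$

*Proof.* Fix $\varepsilon\ge1/K$ and start with a sequence of empty lists. Process the indices with $w_t>\varepsilon$ in order, and append $X_t$ to the first list of which it is $\varepsilon$-independent.

Let $f,f'$ witness $w_t>\varepsilon$. Every list that is passed over has $\sum(f-f')^2>\varepsilon^2$. At most $m-1$ lists contain a point of the current batch, and at most $4\beta/\varepsilon^2$ of the other lists can be passed over. So at most $m+4\beta/\varepsilon^2$ lists are ever used.

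Each list has length at most $d$. Hence $\#\{t:w_t>\varepsilon\}\le dm+4d\beta/\varepsilon^2$, and

$$\sum_tw_t=\int_0^1\#\{t:w_t>\varepsilon\}\,\mathrm d\varepsilon\le\frac nK+dm+\int_0^\infty\min\Big\{n,\frac{4d\beta}{\varepsilon^2}\Big\}\mathrm d\varepsilon\le1+dm+4\sqrt{d\beta n}.\qquad\square$$
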